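# The Price of Label Noise for PRank and Its Single-Threshold Version

Claude

*Autonomous unpublished manuscript*

**Crammer and Singer gave several online algorithms for predicting ranks in 1 to $k$ and asked which one to use. Two of them, PRank and Si-PRank, have the same loss bound on separable data. We determine their worst-case long-run ranking loss on bounded sequences that some affine function fits with average absolute error $\lambda$. For $\lambda\le\lfloor k/2\rfloor-1/2$, the worst-case loss of Si-PRank is $\min\{2\lambda,\lambda+1/2\}$, which no deterministic algorithm improves. That of PRank is an explicit piecewise linear function, equal to $k\lambda$ for small $\lambda$. The factor $k$ remains sharp for independent, identically distributed examples with an affine Bayes rule. Finally, we consider data with $d$ irrelevant features and a fraction $\varepsilon$ of random labels. When $\varepsilon\to0$, $\varepsilon k^2\to\infty$, and $\varepsilon d\to\infty$, the long-run loss of PRank is asymptotic to $k\sqrt{\varepsilon/(3\pi)}$, while that of Si-PRank is at most $k\varepsilon/3+1/2$.**

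## 1 Introduction

In online ranking, a learner sees an instance, predicts one of $k$ ordered ranks, and pays the distance between its prediction and the true rank. Movie ratings are the standard example, and they are never perfectly consistent. A viewer may now and then give the lowest rating to a film of a kind she usually loves. Such a rating costs even the best rule about $k$. We ask what it costs a learner, counting the errors that it causes on later rounds.

Crammer and Singer (2005) proposed to learn a projection together with $k-1$ thresholds. After an error, their PRank algorithm moves every threshold between the predicted and the true rank. A simplified version, Si-PRank, moves only one. The two have the same bound on separable data, yet Si-PRank did better in experiments, and the authors left the choice between the versions as an open problem. For inseparable data they bounded the loss of PRank by a sum of squared slacks. Relative to the absolute loss of an affine predictor, that bound gives a long-run ratio of $4(k-1)^2$.

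We show exactly how far this guarantee can be improved. The true ratio is $k$ for PRank and 2 for Si-PRank, and we compute the worst-case loss as a function of the loss of the affine predictor. The weakness of PRank does not require an adversary. Its source is an identity: in the long run, the predictions of PRank are exactly as far from any affine function, in mean square, as the labels are. One label error of size $k-1$ must therefore be repaid, and it can be repaid by $(k-1)^2$ errors of size one.

Section 2 fixes the notation. Section 3 gives the worst-case curves and then compares the two algorithms against rules with unevenly spaced thresholds. Section 4 treats the norm-optimized version, No-PRank. Section 5 gives the lower bounds for independent examples, with the longest proof deferred to the appendix.

Several earlier works are close to ours. Nakamura (2005) and Manwani (2018) gave further upper bounds for PRank on inseparable data, the latter with interval labels. Li and Lin (2007) interpreted PRank as a perceptron on extended examples. From that viewpoint, the upper bound $k$ for integer-valued comparators can also be obtained by the usual hinge-loss argument (Gentile, 2003; Mohri & Rostamizadeh, 2013). We know of no earlier matching lower bound and no earlier separation of the two versions.

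That perceptron updates force moments of the predictions to match those of the labels is the principle behind herding (Welling, 2009; Gelfand, van der Maaten, Chen, & Welling, 2010). Our identity is an instance of it. The comparison with the Bayes rule is modeled on Cover and Hart (1967). The binary perceptron with noisy labels in high dimension has been studied in statistical mechanics (see, e.g., Biehl, Riegler, & Stechert, 1995).

## 2 The Algorithms

Let $k\ge2$ and $K=k-1$. The examples are $(x^t,y^t)$, where $y^t\in\{1,\dots,k\}$ and $x^t$ lies in a real Hilbert space. All sequences are bounded, and $R=\sup_t\|x^t\|$. We often drop the round index.

A ranking rule is a pair $v=(w,b)$ with $b_1\le\dots\le b_K$. We put $b_r=-\infty$ for $r\le0$ and $b_r=\infty$ for $r\ge k$. The rule gives $x$ the *score* $w\cdot x$ and predicts the rank $\hat y$ for which $b_{\hat y-1}\le w\cdot x<b_{\hat y}$. Write $n=|\hat y-y|$ and $\sigma=\operatorname{sign}(y-\hat y)$.

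Both algorithms start from $v^1=0$ and update by

$$w\leftarrow w+\Big(\sum_r\tau_r\Big)x,\qquad b_r\leftarrow b_r-\tau_r .$$

- **PRank** takes $\tau_r=\sigma$ for $\min\{y,\hat y\}\le r<\max\{y,\hat y\}$.
- **Si-PRank** takes $\tau_{\hat y}=1$ if $y>\hat y$, and $\tau_{\hat y-1}=-1$ if $y<\hat y$.

All other $\tau_r$ are zero. The thresholds remain integers, and they remain ordered because $b_{\hat y-1}<b_{\hat y}$.

The published pseudocode of PRank can also move a threshold below both ranks if it equals the score exactly. The published analysis counts exactly $n$ moved thresholds, and we follow the analysis.

A *comparator* is an affine function $z(x)=u\cdot x+c$ whose values $z^t=z(x^t)$ lie in $[1,k]$. Let

$$e^t=|y^t-z^t|,\qquad L_T=\sum_{t\le T}n^t,\qquad L_T^*=\sum_{t\le T}e^t .$$

We associate with $z$ the ranking rule $v^*=(u,b^*)$, where $b_r^*=r+\frac12-c$. When the $z^t$ are integers, $L_T^*$ is the ranking loss of $v^*$.

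The *loss curve* $F_A(\lambda)$ of an algorithm $A$ is the supremum of $\limsup L_T/T$ over all bounded sequences that have a comparator with $\limsup L_T^*/T\le\lambda$.

## 3 Analysis

Let $D=\sum_r|\tau_r|\,|w\cdot x-b_r|$. Every moved threshold is on the wrong side of the score, so $v^t\cdot(v^{t+1}-v^t)=-D^t$. For both algorithms, therefore,

$$\|v^{T+1}\|^2=\sum_{t\le T}\Big[\Big(\sum_r\tau_r^t\Big)^2\|x^t\|^2+\sum_r|\tau_r^t|-2D^t\Big].\tag{3.1}$$

In particular, $\|v^{T+1}\|\le K\sqrt{(R^2+1)T}$.

**Lemma 1 (conservation).** *Let $z$ be a comparator. PRank satisfies*

$$\sum_{t\le T}\big[(\hat y^t-z^t)^2-(y^t-z^t)^2\big]=2\,v^*\cdot v^{T+1}.\tag{3.2}$$

*If Si-PRank errs on $M_T$ of the first $T$ rounds, it satisfies*

$$L_T-\tfrac12M_T-\sum_{t\le T}\sigma^t(y^t-z^t)=v^*\cdot v^{T+1}.\tag{3.3}$$

*Both right-hand sides are $O(\sqrt T)$, with constants depending only on $k$, $R$, and $z$.*

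**Proof.** One round adds $\sum_r\tau_r(z-r-\frac12)$ to $v^*\cdot v$. Since $2(z-r-\frac12)=(r-z)^2-(r+1-z)^2$, for PRank this sum telescopes to $\frac12[(\hat y-z)^2-(y-z)^2]$. For Si-PRank, the moved threshold has $r+\frac12=\hat y+\sigma/2$. The sum is then $\sigma(z-\hat y)-\sigma^2/2=n-\sigma^2/2-\sigma(y-z)$. ∎

We first establish the benchmark against which PRank will be measured.

**Theorem 1 (optimality of Si-PRank).** *For every comparator, Si-PRank satisfies*

$$L_T\le\Big(\sqrt{2L_T^*}+2\|v^*\|\sqrt{R^2+1}\Big)^2\quad\text{and}\quad L_T\le L_T^*+\frac T2+O(\sqrt T).$$

*Hence $F_{\text{Si-PRank}}(\lambda)\le\min\{2\lambda,\lambda+\frac12\}$. For $0\le\lambda\le\lfloor k/2\rfloor-\frac12$, every deterministic algorithm $A$ that predicts ranks has $F_A(\lambda)\ge\min\{2\lambda,\lambda+\frac12\}$.*

**Proof.** Let $B=\|v^*\|\sqrt{R^2+1}$. Equations 3.1 and 3.3 give $L_T-M_T/2\le L_T^*+B\sqrt{M_T}$. The second bound follows from $M_T\le T$. Using $M_T\le L_T$ instead gives $L_T\le2L_T^*+2B\sqrt{L_T}$, which implies the first.

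For the lower bound, put $c=\lfloor k/2\rfloor$ and $z(x)=c+(1-x)/2$. A round of type $j\in\{1,\dots,c\}$ presents $x=0$. Its label is $c+j$ if $\hat y\le c$, and $c+1-j$ otherwise. The algorithm loses at least $j$, and $z$ loses $j-\frac12$. A round of type 0 presents $(1,c)$, on which $z$ loses nothing. Mixing two consecutive types in the appropriate proportion proves the claim. ∎

The lower bound is the familiar argument against deterministic prediction. The same curve can be attained by rounding the predictions of online gradient descent on the absolute loss with decreasing step sizes (Zinkevich, 2003). Si-PRank attains it with no parameter at all. PRank is far from it.

**Theorem 2 (loss curve of PRank).** *For $0\le\lambda\le K/2$,*

$$F_{\mathrm{PRank}}(\lambda)=\lambda+\min_{j\in\{0,\dots,K-1\}}\frac{K\lambda+j(j+1)(1-\lambda/K)}{2j+1}.\tag{3.4}$$

*This is the piecewise linear interpolation of $\lambda+\sqrt{\lambda(K-\lambda)}$ at the points $\lambda_j=Kj^2/(K^2+j^2)$, $j=0,\dots,K$. In particular,*

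$$F_{\mathrm{PRank}}(\lambda)=k\lambda\qquad\text{for }\lambda\le K/(K^2+1).$$

*The supremum is attained in dimension one, with any prescribed bound on the instances and with an integer-valued comparator.*

The lower bound uses a regime in which PRank merely repeats the last label.

**Lemma 2 (copying).** *As long as all scores lie in $[0,1)$, PRank predicts $\hat y^t=y^{t-1}$, where $y^0=k$.*

**Proof.** We show that $b_r^t=\mathbf 1[y^{t-1}\le r]$ for $1\le r\le K$. This holds for $t=1$. If it holds on round $t$, a score in $[0,1)$ receives rank $y^{t-1}$. The update then adds $\mathbf 1[y^t\le r]-\mathbf 1[y^{t-1}\le r]$ to $b_r$. ∎

**Proof of theorem 2.** For integers $0\le j<K$ and $0\le n\le K$, and for real $e\in[0,K]$,

$$(2j+1)(n-e)\le Ke+j(j+1)(1-e/K)+(n^2-2ne).\tag{3.5}$$

Both sides are affine in $e$, so it suffices to check the endpoints. At $e=0$ the inequality reads $(n-j)(n-j-1)\ge0$. At $e=K$ it reads $(2j+1)(n-K)\le(K-n)^2$.

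On each round, $n^2-2ne\le(\hat y-z)^2-(y-z)^2$. Summing equation 3.5 and applying equation 3.2, we obtain

$$(2j+1)(L_T-L_T^*)\le KL_T^*+j(j+1)(T-L_T^*/K)+O(\sqrt T).\tag{3.6}$$

The resulting bound on $L_T$ increases with $L_T^*$. This proves the upper bound in equation 3.4.

For the lower bound, fix $0<\delta\le K^{-3}/2$ and let $z(x)=1+x/\delta$. For $1\le j\le K$, *block $j$* consists of

- $K^2$ copies of the pair $(\delta j,\,1+j),\ (0,\,1)$, followed by
- $j^2$ copies of the pair $(0,\,k),\ (\delta K,\,1)$.

Block 0 is the single example $(0,1)$. The sequence starts with $(0,1)$ and continues with any succession of blocks.

While lemma 2 applies, each pair of the first kind adds $\delta j^2$ to $w$, and each pair of the second kind subtracts $\delta K^2$. Thus $w$ stays in $[0,\delta K^4]$ and returns to zero after every block. All scores lie in $[0,\frac14]$, so by induction the lemma applies throughout.

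Block $j\ge1$ has length $2(K^2+j^2)$. On it, PRank loses $2(K^2j+j^2K)$ and $z$ loses $2j^2K$. The average losses are $\lambda_j+\sqrt{\lambda_j(K-\lambda_j)}$ and $\lambda_j$. On block 0 both are zero.

On blocks $j$ and $j+1$, the pair $(e,n)$ is always $(0,j)$, $(0,j+1)$, or $(K,K)$, and each of these gives equality in equation 3.5. Moreover, $n^2-2ne$ sums to zero over each block. The $j$th line in equation 3.4 therefore passes through the two corresponding points. Mixing the two blocks attains this line for every $\lambda\in[\lambda_j,\lambda_{j+1}]$. ∎

With five ranks, for example, PRank can err on every round while a fixed rule errs on one round in 17.

To compare with theorem 2 of Crammer and Singer (2005), apply that theorem to $v^*/\|v^*\|$ with margin $1/(2\|v^*\|)$. The slacks are $e^t/\|v^*\|$, and the bound becomes $4K\sum_t(e^t)^2+O(\sqrt T)\le4K^2L_T^*+O(\sqrt T)$. The coefficient $4K^2$ can thus be lowered to $k$ and no further.

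A common remedy for noise is to average the iterates (Freund & Schapire, 1999). On our sequences it gains only a factor of two.

**Corollary 1 (averaging).** *Let $A$ run PRank but predict on round $t$ with $(v^1+\dots+v^t)/t$. Then $F_A(\lambda)\ge\frac12F_{\mathrm{PRank}}(\lambda)$ for $0\le\lambda\le K/2$.*

**Proof.** On the sequences above, $b_1=1$ on at least every second round. For $t\ge2$, the averaged first threshold is at least $\frac13$ and the averaged score is at most $\frac14$. So $A$ predicts 1, and on every block it loses half as much as PRank. ∎

Affine comparators have evenly spaced thresholds, and we now remove this restriction. A *layout* is a list of intervals $[l_r,h_r]$, $r=1,\dots,k$, with $l_r\le h_r<l_{r+1}$. Define

$$\Gamma=\min_r(l_{r+1}-h_r),\qquad W=\max_r(h_{r+1}-l_r),\qquad S=h_k-l_1 .$$

These are the smallest gap, the largest span of two adjacent ranks, and the span of all ranks.

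Consider a bounded sequence and an affine function $p$ that maps every instance into one of the intervals. In the next theorem only, $z^t$ denotes the index of the interval containing $p(x^t)$, and $e^t$ and $L_T^*$ are defined from it as before. Let $\rho_A$ be the infimum of the numbers $C$ such that $L_T\le CL_T^*+o(T)$ for all such sequences and functions.

**Theorem 3 (arbitrary spacing).** *For every layout,*

$$\rho_{\text{Si-PRank}}\le\frac{2W}{\Gamma},\qquad 1+\frac S\Gamma\le\rho_{\mathrm{PRank}}\le\frac{2S}{\Gamma}.$$

**Proof.** Let $\beta_r=(h_r+l_{r+1})/2$ and $P=\sum_r\tau_r(p(x)-\beta_r)$. The sum $\sum_{t\le T}P^t$ is the inner product of $v^{T+1}$ with a fixed vector, so it is $O(\sqrt T)$.

For PRank, a moved threshold contributes at least $\Gamma/2$ to $P$ unless it separates $y$ from $z$. At most $e$ thresholds do so, and each contributes at least $\Gamma/2-S$. Hence $P\ge n\Gamma/2-eS$. For Si-PRank with $\hat y<y$,

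$$P\ge(l_y-\beta_{\hat y})-(l_y-l_z)\ge(n-\tfrac12)\Gamma-eW\ge n\Gamma/2-eW .$$

The case $\hat y>y$ is symmetric, and the last bound is trivial when $\hat y=y$. Summing over the rounds gives both upper bounds.

For the lower bound, choose $j$ with $l_{j+1}-h_j=\Gamma$, and fix an integer $N\ge1$. We write examples as $(p,y)$ and use the instance $x=\delta(p-l_1)$. Repeat the following block:

1. Present $(l_1,j)$.
2. Present the pair $(l_{j+1},j+1),(h_j,j)$ until $w\ge\delta KSN$.
3. Present the pair $(l_1,k),(h_k,1)$ exactly $N$ times.

Under lemma 2, step 1 leaves $w$ unchanged, each pair in step 2 adds $\delta\Gamma$, and each pair in step 3 subtracts $\delta KS$. So $w$ stays in $[0,\delta S(KN+1)]$ and ends each block in $[0,\delta\Gamma)$. For small $\delta$, the lemma applies throughout.

The blocks have bounded length. On each, PRank loses at least $2(KSN/\Gamma-1)+(2N-1)K$, and $L_T^*$ grows by at most $(2N+1)K$. Letting $N\to\infty$ completes the proof. ∎

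Since $W\le S$, the worst-case ratio of Si-PRank is never more than twice that of PRank. When the intervals and gaps all have comparable lengths, it is smaller by a factor of order $k$.

## 4 The Norm-Optimized Version

After a mistake, No-PRank replaces $v$ by the nearest vector that satisfies $w\cdot x-b_r\ge\beta$ for $r<y$ and $w\cdot x-b_r\le-\beta$ for $r\ge y$. Here $\beta>0$ is a parameter. For this version, no ratio depending only on $k$ is possible.

**Theorem 4 (loss curve of No-PRank).** *For all $\beta,R>0$, there is a sequence in the plane with $\|x^t\|\le R$ on which No-PRank loses $K$ on every round, while the constant prediction $k$ errs with frequency at most $1/(1+KR^2\ln2)$. Since $R$ is unrestricted in the loss curve, $F_{\text{No-PRank}}(\lambda)=K$ for every $\lambda>0$.*

**Proof.** We use only the labels 1 and $k$. By symmetry and uniqueness of the projection, all thresholds keep a common value $b$.

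If $b\le0$, present $(0,1)$. The prediction is $k$, and the update sets $b=\beta$.

If $b>0$, present an instance of norm $R$ orthogonal to $w$, with label $k$. The prediction is 1. The update minimizes $\|\Delta w\|^2+K(\Delta b)^2$ subject to $\Delta w\cdot x-\Delta b\ge b+\beta$, which gives $\Delta b=-(b+\beta)/(KR^2+1)$. Thus $b+\beta$ is divided by $1+1/(KR^2)$. Bringing it from $2\beta$ down to at most $\beta$ takes at least $KR^2\ln2$ such rounds. ∎

## 5 Independent Examples

The sequences above are carefully ordered. We now draw the examples independently from a fixed distribution with bounded instances. The benchmark is the Bayes loss $\lambda^*=\min_f\mathbb E|y-f(x)|$, which a conditional median attains.

Call the distribution *rich* if every measurable function of $x$ with values in $[1,k]$ is an $L^1$ limit of affine functions with values in $[1,k]$ almost surely. This holds when the support is finite and affinely independent. It also holds in the feature space of a universal kernel on a compact metric space (Steinwart, 2001), where affine functions approximate continuous functions uniformly.

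**Corollary 2 (comparison with the Bayes rule).** *For a rich distribution, $\limsup\mathbb EL_T/T$ is at most $\min\{2\lambda^*,\lambda^*+\frac12\}$ for Si-PRank and at most $k\lambda^*$ for PRank. Moreover, PRank satisfies*

$$\lim_{T\to\infty}\frac1T\sum_{t\le T}\mathbb E(\hat y^t-y^t)^2=2\,\mathbb E\operatorname{Var}(y\mid x).$$

**Proof.** Take expectations in theorem 1 and in equation 3.6 with $j=0$, and let $z$ approach a conditional median.

For the last claim, let $z$ approach $\mu(x)=\mathbb E[y\mid x]$. Replacing $z$ by $\mu$ changes a summand of equation 3.2 by at most $2K|z-\mu|$. The time average of $\mathbb E(\hat y-\mu)^2$ therefore tends to $\mathbb E(y-\mu)^2$. Given the current instance, $y$ and $\hat y$ are independent, so $\mathbb E(\hat y-y)^2$ is the sum of these two quantities. ∎

In squared error, then, PRank pays exactly twice the Bayes value. In ranking loss, the full factor $k$ can occur.

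**Theorem 5 (the factor $k$ is sharp).** *Let $a_1=0$, and let $a_2,\dots,a_k$ be orthogonal vectors of squared norm $k$. Let $0<\varepsilon<1/(k+1)$. Each example is $(a_1,k)$ with probability $\varepsilon$, and otherwise is $(a_r,r)$ with $r$ uniform. This distribution is rich, $\lambda^*=K\varepsilon$, and PRank satisfies*

$$\liminf_{T\to\infty}\mathbb EL_T/T\ge(k-C_k\varepsilon)\lambda^*,$$

*where $C_k$ depends only on $k$.*

Call $(a_1,k)$ the *outlier* and the other examples *clean*. A rule is *settled* if it ranks all clean examples correctly. The key step is that a settled rule repays an outlier entirely in errors of size one.

**Lemma 3 (recovery).** *If an outlier arrives when PRank is settled, every subsequent mistake before the next outlier has size one.*

**Proof.** The scores $s_r=w\cdot a_r$ are multiples of $k$, and $s_1=0$. Let $s^\circ,b^\circ$ be the values just before the outlier. Then $s_r^\circ<b_r^\circ\le s_{r+1}^\circ$, and so $s_{r+1}^\circ\ge s_r^\circ+k$. The outlier lowers every threshold by one and leaves $w$ unchanged.

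Let $O_r$ and $U_r$ count the later overestimates and underestimates of the rank of $a_r$. Note that $O_k=0$. We prove by induction that all mistakes have size one and that

$$O_r-U_r\in\{0,1\}\quad(2\le r\le k),\qquad O_r\le1+U_{r+1}\quad(1\le r\le K).\tag{5.1}$$

Under the induction hypothesis,

$$s_r=s_r^\circ-k(O_r-U_r)\quad(r\ge2),\qquad b_r=b_r^\circ-1+O_r-U_{r+1}.$$

Equation 5.1 gives $O_r\le1+O_{r+1}$. Hence $O_r\le k-r$ and $U_{r+1}\le k-2$. It follows that

$$s_r^\circ-k<b_r\le b_r^\circ\qquad(1\le r\le K).\tag{5.2}$$

Suppose that $(a_r,r)$ arrives next. There are two cases.

If $s_r=s_r^\circ$, equation 5.2 gives $b_{r-1}\le s_r<b_{r+1}$, so the prediction is $r$ or $r+1$. In the latter case $b_r\le s_r^\circ<b_r^\circ$, which means $O_r\le U_{r+1}$. Increasing $O_r$ by one then preserves equation 5.1.

If $s_r=s_r^\circ-k$, then $r\ge2$ and $O_r-U_r=1$. Now $b_{r-2}\le s_{r-1}^\circ\le s_r<b_r$, so the prediction is $r-1$ or $r$. Increasing $U_r$ by one also preserves equation 5.1. ∎

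**Proof of theorem 5.** The instances are affinely independent. The Bayes rule is the affine function $z$ with $z(a_r)=r$, and its loss is $K\varepsilon$.

We use the perceptron cycling theorem (Block & Levin, 1970). It states that for a finite set $\mathcal F$ of vectors there is a constant $C$ with the following property: if $v^1=0$, $v^{t+1}-v^t\in\mathcal F$, and $v^t\cdot(v^{t+1}-v^t)\le0$ for all $t$, then $\|v^t\|\le C$ for all $t$. Here the set of possible updates depends only on $k$, and hence so does $C$. Subtracting two instances of equation 3.2 shows that any run of clean examples contains at most $M=4C\|v^*\|$ mistakes.

Divide the first $T$ rounds into stretches, starting a new stretch at every outlier. A stretch is *good* if it begins with an outlier that finds PRank settled, and *bad* otherwise.

The expected number of mistakes on clean examples is at most $M(\varepsilon T+1)$. A round that starts unsettled produces such a mistake with probability at least $(1-\varepsilon)/k\ge1/(2k)$. The expected number of unsettled rounds is therefore at most $2kM(\varepsilon T+1)$. Each of them brings an outlier with probability $\varepsilon$, so the expected number of bad stretches is at most $1+2kM\varepsilon(\varepsilon T+1)$.

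Now consider

$$q=n-ke-(\hat y-z)^2+(y-z)^2 .$$

On an outlier that opens a good stretch, $\hat y=z=1$ and $n=e=K$, so $q=0$. On a clean round, $q=n-n^2$. By lemma 3, $q$ vanishes throughout every good stretch. In a bad stretch, it is nonzero on at most $M+1$ rounds, and always $q\ge-2k^2$. Summing and using equation 3.2 gives

$$\mathbb EL_T\ge kK\varepsilon T-2k^2(M+1)\big(1+2kM\varepsilon(\varepsilon T+1)\big)-O(\sqrt T).$$

Dividing by $T$ proves the theorem. ∎

That distribution was designed to give the exact constant. Our last example has just one relevant feature, many irrelevant ones, and uniform label noise.

**Theorem 6 (uniform label noise).** *Let $m$ be uniform on $\{1,\dots,k\}$, let $\xi$ be an independent uniform unit vector in $\mathbb R^d$, and let $x=(m/(k\sqrt d),\,\xi)$. With probability $1-\varepsilon$ the label is $m$, and otherwise it is an independent uniform rank, where $0<\varepsilon\le\frac12$. Then $\lambda^*=\varepsilon(k^2-1)/(3k)$, and Si-PRank has $\limsup\mathbb EL_T/T\le\min\{2\lambda^*,\lambda^*+\frac12\}$.*

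*Suppose that $\varepsilon\to0$, $\varepsilon k^2\to\infty$, and $\varepsilon d\to\infty$. Then, for PRank, both $\liminf_T\mathbb EL_T/T$ and $\limsup_T\mathbb EL_T/T$ equal*

$$(1+o(1))\,k\sqrt{\frac{\varepsilon}{3\pi}} .$$

The proof is in the appendix. It shows that the error of PRank on a typical round is asymptotically gaussian, with the same variance as the label noise. Rare large errors in the labels become moderate errors on nearly every round.

For $\varepsilon=1/k$ and $d=k^2$, the Bayes rule loses less than $\frac13$ per round and Si-PRank less than $\frac23$. The loss of PRank grows like $\sqrt{k/(3\pi)}$. Throughout the regime of the theorem, this loss is asymptotically within a factor $\sqrt\pi$ of the adversarial worst case in theorem 2.

## 6 Conclusion

Against affine comparators, the worst-case long-run ratio is 2 for Si-PRank, $k$ for PRank, and unbounded for No-PRank if the radius is unrestricted. The first is optimal among deterministic algorithms, and the second is sharp even for independent examples. By this criterion, Si-PRank is the additive version to use.

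These results concern long runs. They do not say that Si-PRank wins on every sequence, and they do not by themselves account for the short experiments of Crammer and Singer. We have not treated the multiplicative version or the ensembles of Harrington (2003). It also remains open to find the exact worst-case curve of PRank over rich distributions, of which corollary 2 and theorem 5 give the slope at zero.

## Appendix: Technical Proofs

**A.1 Proof of Theorem 6.** The function $m$ is affine in $x$ and is a conditional median. This gives the value of $\lambda^*$ and, by theorem 1, the claim for Si-PRank.

For PRank, fix a sequence of parameters with the stated limits. It suffices to prove the asymptotic formula for all horizons $T$ that grow sufficiently fast along this sequence. All random variables below refer to a round chosen uniformly from $\{1,\dots,T\}$, so that $\mathbb En=\mathbb EL_T/T$. We write $\mathbb E_v$ for expectation over the current example, given the current rule. Put

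$$V=\mathbb E(y-m)^2=\varepsilon(k^2-1)/6,\qquad\mu=\mathbb E[y\mid x].$$

The hypotheses give $V\to\infty$, $k^2/d=o(V)$, and $|\mu-m|\le\varepsilon k=o(\sqrt V)$. Hence $V_0=\mathbb E(y-\mu)^2=(1-o(1))V$.

Write the score as $s=\alpha m+g$, where $g=w'\cdot\xi$ and $w'$ consists of the last $d$ coordinates of $w$. Let $\nu=\|w'\|/\sqrt d$. Then $g=\nu\zeta$, where, given the rule, $\zeta$ is distributed as $\sqrt d\,\xi_1$. (If $\nu=0$, take $\zeta=\sqrt d\,\xi_1$.) This distribution is symmetric, has $\mathbb E\zeta^2=1$ and $\mathbb E\zeta^4\le3$, and tends to the standard normal.

We first show that $\nu$ is close to $\sqrt V$, and then that $\hat y$ is close to $m+g$.

*Step 1: An upper bound on $\mathbb ED$.* Equation 3.2 with $z=m$ gives $\mathbb E(\hat y-m)^2=(1+o(1))V$. Therefore

$$\mathbb En^2=V_0+\mathbb E(\hat y-\mu)^2=(2+o(1))V,\tag{A.1}$$

and $\mathbb En=o(V)$. The left-hand side of equation 3.1 is nonnegative, and $\|x\|^2\le1+1/d$. Thus

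$$\mathbb ED\le(1+o(1))V.\tag{A.2}$$

*Step 2: An upper bound on $\mathbb E\nu$.* Since the thresholds are ordered,

$$D=\sum_{r=1}^K\Big(\mathbf 1[y\le r]\,(s-b_r)_++\mathbf 1[y>r]\,(b_r-s)_+\Big).$$

We bound separately the contributions to $\mathbb E_vD$ of replaced labels and of kept labels.

When the label is replaced, threshold $r$ contributes on average

$$\frac rk(s-b_r)_++\Big(1-\frac rk\Big)(b_r-s)_+ .$$

Fix $g$ and average over $m$. The result is smallest when $b_r$ is an $r/k$ quantile of $s$, and its value there is $|\alpha|r(k-r)/(2k)$. Summing over $r$ and multiplying by $\varepsilon$, we find that replaced labels contribute at least $|\alpha|V/2$.

When the label is kept, pair the values $m=r+1-i$ and $m'=r+i$, for $i\ge1$ and $i\le r\le k-i$. By the symmetry of $g$, their terms for threshold $r$ add up to

$$\mathbb E_v\big[(\alpha m+g-b_r)_++(b_r-\alpha m'+g)_+\big]\ge\mathbb E_v\big(2g-(2i-1)|\alpha|\big)_+=\mathbb E_v\big(|g|-(i-\tfrac12)|\alpha|\big)_+ ,$$

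where $m$ and $m'$ are held fixed. For each $i$ there are $k-2i+1$ such pairs, each with weight $(1-\varepsilon)/k$.

Let $N=\lfloor\varepsilon^{1/4}k\rfloor$ and $\theta=(1-\varepsilon)(1-2N/k)$. Then $\theta\le1$, $\theta\to1$, and $N^2/V\to\infty$. Define $J=\min\{N,\lfloor\sqrt V|\zeta|\rfloor\}$. Kept labels contribute at least

$$\theta\,\mathbb E_v\sum_{i=1}^N\big(|g|-(i-\tfrac12)|\alpha|\big)_+\ge\theta\,\mathbb E_v\big[J|g|-|\alpha|J^2/2\big].$$

We have $\mathbb E_vJ^2\le V$ and

$$\mathbb E_v\big[J|\zeta|\big]\ge\sqrt V\,\mathbb E\big[\zeta^2\,\mathbf 1[|\zeta|\le N/\sqrt V]\big]-1\ge\sqrt V\,(1-3V/N^2)-1 .$$

When the two contributions are added, the terms in $|\alpha|$ have a nonnegative sum. Hence $\mathbb E_vD\ge(1-o(1))\,\nu\sqrt V$, uniformly over all rules. With $X=\nu^2/V$, equation A.2 now gives

$$\mathbb E\sqrt X\le1+o(1).\tag{A.3}$$

*Step 3: The drift of $X$.* The update $w'\leftarrow w'+(y-\hat y)\xi$ changes $X$ by

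$$\Delta=\frac{2(y-\hat y)g+n^2}{dV}=\frac{(y-\hat y+g)^2-g^2}{dV}.$$

Let $G=\mathbb E_v(\hat y-\mu-g)^2/V$. Since $y-\mu$ is orthogonal to every function of $x$,

$$d\,\mathbb E_v\Delta=V_0/V+G-X.\tag{A.4}$$

For $a\in\{1,2\}$, let $\Psi(X)=(a-X)_+^2$. The remainder

$$\Psi(X+\Delta)-\Psi(X)+2(a-X)_+\Delta$$

has absolute value at most $\Delta^2$. One update changes $\sqrt X$ by at most $k/\sqrt{dV}$, which is eventually less than 1. The remainder therefore vanishes when $X>9$. When $X\le9$,

$$\mathbb E_v\Delta^2\le\frac{72k^2V+2k^2\,\mathbb E_vn^2}{d^2V^2}.$$

By equation A.1, the expected absolute remainder is $O(k^2/(d^2V))=o(1/d)$.

The increments of $\Psi$ telescope over the rounds, and $0\le\Psi\le4$. Their mean is thus at most $4/T=o(1/d)$ in absolute value. Combining these facts with equation A.4, we obtain

$$\mathbb E\big[(a-X)_+(1-X+G)\big]=o(1),\qquad a\in\{1,2\}.\tag{A.5}$$

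*Step 4: The limit law.* Take $a=1$. Since $G\ge0$, we get $\mathbb E(1-X)_+^2=o(1)$. Together with equation A.3, this yields

$$\mathbb E|\sqrt X-1|=\mathbb E(\sqrt X-1)+2\,\mathbb E(1-\sqrt X)_+=o(1).$$

So $X\to1$ in probability.

Now take $a=2$. The bounded variable $(2-X)_+(1-X)$ tends to zero in probability, and hence $\mathbb E[(2-X)_+G]=o(1)$. It follows that $G\to0$ in probability. By Markov's inequality, applied given the rule, $(\hat y-\mu-g)/\sqrt V\to0$ in probability.

The variable $g/\sqrt V=\sqrt X\,\zeta$ tends in distribution to a standard normal. Also, $|\mu-m|=o(\sqrt V)$, and $y=m$ with probability tending to one. Therefore $(\hat y-y)/\sqrt V$ tends in distribution to a standard normal. Its second moments are bounded by equation A.1, so its first absolute moments converge:

$$\mathbb En=(1+o(1))\sqrt{2V/\pi}=(1+o(1))\,k\sqrt{\varepsilon/(3\pi)} .\qquad∎$$

## References

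Biehl, M., Riegler, P., & Stechert, M. (1995). Learning from noisy data: An exactly solvable model. *Physical Review E, 52*, R4624–R4627.

Block, H. D., & Levin, S. A. (1970). On the boundedness of an iterative procedure for solving a system of linear inequalities. *Proceedings of the American Mathematical Society, 26*, 229–235.

Cover, T. M., & Hart, P. E. (1967). Nearest neighbor pattern classification. *IEEE Transactions on Information Theory, 13*, 21–27.

Crammer, K., & Singer, Y. (2005). Online ranking by projecting. *Neural Computation, 17*, 145–175.

Freund, Y., & Schapire, R. E. (1999). Large margin classification using the perceptron algorithm. *Machine Learning, 37*, 277–296.

Gelfand, A., van der Maaten, L., Chen, Y., & Welling, M. (2010). On herding and the perceptron cycling theorem. In *Advances in neural information processing systems, 23*.

Gentile, C. (2003). The robustness of the $p$-norm algorithms. *Machine Learning, 53*, 265–299.

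Harrington, E. F. (2003). Online ranking/collaborative filtering using the perceptron algorithm. In *Proceedings of the Twentieth International Conference on Machine Learning*.

Li, L., & Lin, H.-T. (2007). Ordinal regression by extended binary classification. In *Advances in neural information processing systems, 19*.

Manwani, N. (2018). *PRIL: Perceptron ranking using interval labeled data*. arXiv:1802.03873.

Mohri, M., & Rostamizadeh, A. (2013). *Perceptron mistake bounds*. arXiv:1305.0208.

Nakamura, A. (2005). On online learning of ranking functions (in Japanese). *RIMS Kôkyûroku, 1426*.

Steinwart, I. (2001). On the influence of the kernel on the consistency of support vector machines. *Journal of Machine Learning Research, 2*, 67–93.

Welling, M. (2009). Herding dynamical weights to learn. In *Proceedings of the Twenty-Sixth International Conference on Machine Learning*.

Zinkevich, M. (2003). Online convex programming and generalized infinitesimal gradient ascent. In *Proceedings of the Twentieth International Conference on Machine Learning*.
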